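# Streaming Sparse Variational Gaussian Processes Match the Batch Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse variational approximations to Gaussian process posteriors are accurate with few inducing points, provided the whole dataset is available when the approximation is built. In continual learning each observation is seen once, inducing points come and go, and every approximation is built on the previous one. We show that the resulting errors need not accumulate. We give a randomized rule for inserting and deleting inducing points under which, with high probability, the standard streaming variational update keeps the expected KL divergence to the exact posterior below $\varepsilon$ at all times. This holds for every bounded kernel and every ordering of the inputs. For any fixed $\zeta>0$, the rule uses at most $1+\zeta$ times as many inducing variables as the best output-independent batch selection needs at a tolerance smaller by a polylogarithmic factor. Both a logarithmic loss in the tolerance and the deletion of points are unavoidable. For the squared exponential kernel with Gaussian inputs in $D$ dimensions, a single pass with $O(\log^D N)$ inducing points suffices. We also prove a guarantee for streaming classification that does not deteriorate with the length of the stream.

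## 1 Introduction

Exact Gaussian process (GP) regression on $N$ observations takes $O(N^3)$ time. The variational method of Titsias [2009] summarizes the posterior with $M$ inducing variables and takes $O(NM^2)$. Burt et al. [2019] bounded how fast $M$ must grow for the KL divergence to the posterior to be small. They proposed their rates as a rule for increasing $M$ in continual learning.

Their proofs, and the refinements in Burt et al. [2020], select the inducing points from the full dataset and then fit to the full dataset. A continual learner has discarded its data. It must use its last approximation in place of the posterior [Csató & Opper, 2002; Bui et al., 2017], so an early observation is approximated again whenever the inducing points change. The batch results do not cover this procedure. Making each step accurate is not enough either, since the KL divergence has no triangle inequality.

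We show that a learner that discards its data can essentially match the best batch approximation. The main idea is to delete inducing points at random, with probabilities that make an auxiliary posterior covariance a martingale. Each observation then has a *shadow*: a martingale that stays in the span of the current inducing points and remains close to that observation. The variational update can only move its representation of the observation towards the shadow. The error in an observation at any later time is therefore controlled by a quantity fixed when it arrived.

**Main results.** Let $P_n$ be the posterior after $n$ observations and $Q_n$ the streaming approximation, which has $M_n$ inducing points. Let $M_N^*(\varepsilon)$ be the number of inducing variables that the best batch method needs for expected KL divergence $\varepsilon$ (Section 2.2). For fixed $\varepsilon,\zeta>0$, Theorem 2 gives, with high probability,

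$$
\sup_{n\ge1}\ \mathbb E_y\,\mathrm{KL}(Q_n\|P_n)\le\varepsilon,
\qquad
M_N\le(1+\zeta)\,M_N^*\!\left(\frac{\varepsilon}{\operatorname{polylog}N}\right).
$$

The method needs no knowledge of the length of the stream, the input distribution or the spectrum of the kernel. Propositions 1 and 2 show that the tolerance must lose a factor of order $\log N$, and that no rule that only adds points has such a guarantee. Theorem 3 extends the analysis to logistic and probit classification.

## 2 Background and notation

### 2.1 Gaussian process regression

The model is $f\sim\mathcal{GP}(0,k)$ and $y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. We assume only that $k(x,x)\le v$. The inputs $x_1,x_2,\dots$ form an arbitrary fixed sequence. The symbol $\mathbb E_y$ denotes an average over outputs drawn from the model. In Sections 3 and 4, all other probabilities and expectations refer to the random choices of the algorithm, which are independent of $f$ and $y$.

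Let $\phi_i=k(x_i,\cdot)$, an element of the reproducing kernel Hilbert space (RKHS). On the span of finitely many such elements we identify $f$ with a standard Gaussian vector, so that $f(x_i)=\langle\phi_i,f\rangle$. The processes we compare share the prior conditional distribution given this vector. Their KL divergences can therefore be computed in finite dimensions [Matthews et al., 2016].

For the kernel matrix $K_{\rm ff}$ of the first $N$ inputs, with eigenvalues in decreasing order, write

$$
\tau_m=\sum_{j>m}\lambda_j(K_{\rm ff}),\qquad \gamma(a)=\log\det(I+aK_{\rm ff}).
$$

Since each eigenvalue is at most $Nv$,

$$
\gamma(a)\le m\log(1+aNv)+a\tau_m\quad\text{for every }m.\tag{1}
$$

### 2.2 Batch variational inference

A set of $M$ inducing variables, possibly interdomain, spans a subspace of the RKHS. Let $\Pi$ be the orthogonal projection onto it and put $t=\sum_{i\le N}\|\phi_i-\Pi\phi_i\|^2$. If the subspace is chosen without reference to $y$, the optimal variational distribution $Q$ satisfies [Burt et al., 2019, Lemma 2]

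$$
\frac{t}{2\sigma^2}\le\mathbb E_y\,\mathrm{KL}(Q\|P_N)\le\frac{t}{\sigma^2}.\tag{2}
$$

The smallest possible value of $t$ is $\tau_M$.

Our benchmark $M_N^*(\varepsilon)$ is the least $M\ge1$ for which some such subspace achieves $\mathbb E_y\,\mathrm{KL}(Q\|P_N)\le\varepsilon$. The subspace may depend on all $N$ inputs and need not be spanned by inducing points. By (2), $m=M_N^*(\varepsilon)$ satisfies $\tau_m\le2\sigma^2\varepsilon$.

### 2.3 Streaming variational inference

In round $n$ the learner receives $(x_n,y_n)$ and chooses inducing points $Z_n\subseteq Z_{n-1}\cup\{x_n\}$. Let $\Pi_n$ be the corresponding projection and $M_n=|Z_n|$. Following Bui et al. [2017], $Q_n$ is the variational approximation, with inducing points $Z_n$, to the distribution proportional to $p(y_n\mid f)\,Q_{n-1}(df)$. The initial distribution $Q_0$ is the prior.

The optimal approximation replaces the log-density relative to the prior by its prior conditional expectation given $\Pi_nf$. Up to a constant, this turns $(y-\langle\psi,f\rangle)^2$ into $(y-\langle\Pi_n\psi,f\rangle)^2$. By induction,

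$$
Q_n(df)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i\le n}(y_i-\langle\psi_{i,n},f\rangle)^2\Big)Q_0(df),
\qquad \psi_{i,n}=\Pi_n\Pi_{n-1}\cdots\Pi_i\phi_i.\tag{3}
$$

To represent $Q_n$ the learner stores only $Z_n$, the matrix $\sum_i\psi_{i,n}(Z_n)\psi_{i,n}(Z_n)^\top$ and the vector $\sum_iy_i\psi_{i,n}(Z_n)$. The streaming analogue of $t$ is

$$
t_n=\sum_{i\le n}\|\phi_i-\psi_{i,n}\|^2 .
$$

## 3 Bounds on the KL divergence for streaming inference

### 3.1 Reduction to the trace error

**Lemma 1.** *Let $Q_n$ have the form (3), for any vectors $\psi_{i,n}$ with $t_n\le\sigma^2$. Then for every $y$,*

$$
\mathrm{KL}(Q_n\|P_n)\le\frac{2t_n}{\sigma^2}\Big(1+\frac{\|y\|^2}{\sigma^2}\Big).
$$

*If the vectors do not depend on $y$, then $\mathbb E_y\,\mathrm{KL}(Q_n\|P_n)\le6t_n/\sigma^2$.*

The proof is in Appendix A.

The difficulty in bounding $t_n$ is that a product of projections can move a vector a long way while barely shortening it. Take the linear kernel, let the inputs traverse a quarter of the unit circle in $T$ equal steps, and set $Z_n=\{x_n\}$. Then

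$$
\psi_{1,T+1}=\cos^T\!\big(\tfrac{\pi}{2T}\big)\,\phi_{T+1}.
$$

The squared errors made on the first observation by the individual updates sum to $O(1/T)$. Yet that observation ends up attributed to an input orthogonal to its own. A selection rule must prevent this drift.

### 3.2 Selecting the inducing points

Each stored point $z$ carries a weight $\omega_z>0$. Repeated inputs count as separate points. The weights guide the selection and do not enter (3). Define

$$
F=\Big(I+\sum_z\omega_z\phi_z\phi_z^\top\Big)^{-1},\qquad \ell_z=\omega_z\langle\phi_z,F\phi_z\rangle\in[0,1).
$$

We call $\ell_z$ the *leverage* of $z$. With $\Omega=\operatorname{diag}(\omega_z)$, it equals $1-[(K_{\rm uu}+\Omega^{-1})^{-1}]_{zz}/\omega_z$, so it can be computed from the kernel matrix $K_{\rm uu}$ of the stored points.

> **Algorithm 1.** Fix $\eta\in(0,1)$. Round $n$ uses a weight $a_n>0$ determined by earlier rounds.
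>
> 1. *Arrival.* Store $x_n$ with weight $a_n$. Denote its leverage at this moment by $\ell_n^0$.
> 2. *Thinning.* While some stored point has leverage below $\eta^2$, let $z$ be the most recent such point. With probability $\ell_z/\eta$, multiply $\omega_z$ by $\dfrac{\eta(1-\ell_z)}{\ell_z(1-\eta)}$. Otherwise delete $z$.
> 3. *Projection.* Let $Z_n$ be the stored points and apply the variational update (3).

Each thinning step deletes a point with probability at least $1-\eta$, so the loop terminates almost surely. A point with $\phi_z=0$ is deleted immediately and has no effect, so we ignore this case.

Let $F_-$ be the operator $F$ with $z$ omitted, and put $s=\langle\phi_z,F_-\phi_z\rangle$. The Sherman–Morrison formula gives

$$
\frac{\ell_z}{1-\ell_z}=\omega_zs,\qquad F=F_--\frac{\ell_z}{s}F_-\phi_z\phi_z^\top F_-.\tag{4}
$$

A thinning step thus replaces $\ell_z$ by $\eta$ with probability $\ell_z/\eta$, and by $0$ otherwise. It preserves the mean of every quantity that is affine in $\ell_z$ when the other weights are held fixed. In particular, it preserves the mean of $F$.

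We will use the following standard consequence of optional stopping. Suppose $U_0=0$, $U_j\ge0$ and $\mathbb E[U_{j+1}\mid\text{past}]\le U_j+c_j$, where $c_j\ge0$ is determined by the past. Then for any stopping time $T$,

$$
\Pr\Big(\sup_{j\le T}U_j>x\Big)\le\frac1x\,\mathbb E\sum_{j<T}c_j.\tag{5}
$$

### 3.3 Errors do not accumulate

**Lemma 2.** *Under Algorithm 1, for all $n\ge i$,*

$$
\mathbb E\|\phi_i-\psi_{i,n}\|^2\le4\,\mathbb E[\ell_i^0/a_i].
$$

*Moreover, for $N\le\infty$ and $x>0$,*

$$
\Pr\Big(\sup_{n\le N}t_n>x\Big)\le\frac4x\,\mathbb E\sum_{i\le N}\frac{\ell_i^0}{a_i}.
$$

*Proof.* Fix $i$. For the analysis only, give each stored point a label $h_z$ and define

$$
J=\min_\theta\Big\{\|\theta\|^2+\sum_z\omega_z(h_z-\langle\theta,\phi_z\rangle)^2\Big\}.
$$

The minimizer $\theta$ is the shadow of observation $i$. It lies in the span of the stored $\phi_z$ and satisfies $\|\theta\|^2\le J$.

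Immediately after the arrival of $x_i$, set $h_z=\langle\phi_i,\phi_z\rangle$ for every stored point. Then

$$
\theta=(I-F)\phi_i,\qquad J=\langle\phi_i,(I-F)\phi_i\rangle.
$$

Give each later arrival $x_n$ the label $\langle\theta,\phi_n\rangle$, using the current $\theta$. This changes neither $\theta$ nor $J$. Labels are never modified afterwards.

Consider a thinning step at $z$. Let $\theta_-$ and $J_-$ be the minimizer and minimum with $z$ omitted, and put $r=h_z-\langle\theta_-,\phi_z\rangle$. The objective without $z$ equals $J_-+\langle\theta-\theta_-,F_-^{-1}(\theta-\theta_-)\rangle$. Adding the term for $z$ and minimizing gives

$$
\theta=\theta_-+\frac{\ell_zr}{s}F_-\phi_z,\qquad J=J_-+\frac{\ell_zr^2}{s}.
$$

Both are affine in $\ell_z$, so $\theta$ and $J$ are martingales. For a vector $u$, define

$$
W(u)=\|u\|^2-2\langle u,\theta\rangle+J\ \ge\ \|u-\theta\|^2.
$$

Let $\psi$ be the current representation of observation $i$. It starts at $\phi_i$ and changes only in projection steps. Both $W(\phi_i)$ and $W(\psi)$ start at $\langle\phi_i,F\phi_i\rangle=\ell_i^0/a_i$. Arrivals leave both unchanged, and thinning preserves their conditional means. At a projection step $\Pi_n\theta=\theta$, so

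$$
W(\Pi_n\psi)-W(\psi)=\|\Pi_n\psi\|^2-\|\psi\|^2\le0.
$$

Hence $2W(\phi_i)+2W(\psi)$ is a nonnegative supermartingale that starts at $4\ell_i^0/a_i$ and dominates $\|\phi_i-\psi\|^2$. Optional stopping gives the first claim. For the second, sum these processes over the observations that have arrived and apply (5). ∎

The proof remains valid if projections are performed only at the ends of minibatches. It also allows each input to depend on earlier outputs and on the state of the algorithm, as in Bayesian optimization.

## 4 Bounds on the number of inducing points

Let $G_n=\sum_{i\le n}\ell_i^0$. This quantity governs how many points are ever admitted. The next lemma bounds it, and shows that far fewer points may be held at any one time.

**Lemma 3.** *Let $T\le N$ be a stopping time for the rounds, and suppose $a_i\le a$ for all $i\le T$, where $a$ is a constant. Then $\mathbb EG_T\le\gamma(a)$. For each $m$, with probability at least $1-\delta$,*

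$$
\max_{n\le T}M_n\le\frac1{\eta^2}\Big(m+\frac3\delta\,\gamma(a)^\eta(a\tau_m)^{1-\eta}\Big).\tag{6}
$$

*Proof.* Let $Y=a\sum_i\phi_i\phi_i^\top$, summed over the indices $i\le N$ that have not yet arrived. Put

$$
\Phi=\log\det(I+Y^{1/2}FY^{1/2})=\log\det(F^{-1}+Y)-\log\det F^{-1}\ge0.
$$

Initially $\Phi=\gamma(a)$. Since $\Phi$ is concave in $F$, thinning does not increase its conditional mean. At the arrival of $x_i$ with $i\le T$, the operator $F^{-1}+Y$ does not increase, while $\log\det F^{-1}$ increases by $-\log(1-\ell_i^0)\ge\ell_i^0$. Thus $\Phi+G$ is a nonnegative supermartingale up to round $T$, which proves $\mathbb EG_T\le\gamma(a)$.

Let $V$ be a leading $m$-dimensional eigenspace of $\sum_{i\le N}\phi_i\phi_i^\top$. Put $d_i=\operatorname{dist}(\phi_i,V)$, so that $\sum_{i\le N}d_i^2=\tau_m$. At the end of a round,

$$
\eta^2M_n\le\sum_z\ell_z=\operatorname{tr}(I-F)\le m+\sum_z\min(1,\omega_zd_z^2)\le m+U,\tag{7}
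$$

where $U=\sum_z(\omega_zd_z^2)^{1-\eta}$. To obtain the bound on the trace, enlarge $V$ by the stored vectors with $\omega_zd_z^2>1$. Use $I-F\preceq I$ on the enlarged space, and $I-F\preceq\sum_z\omega_z\phi_z\phi_z^\top$ on its orthogonal complement.

A thinning step multiplies the conditional mean of $\omega_z^{1-\eta}$ by

$$
\Big(\frac{\ell_z}{\eta}\Big)^{\eta}\Big(\frac{1-\ell_z}{1-\eta}\Big)^{1-\eta}\le\min(1,\,2\ell_z^\eta).\tag{8}
$$

The first bound is the weighted arithmetic–geometric mean inequality. The second uses $\eta^\eta(1-\eta)^{1-\eta}\ge1/2$. So thinning does not increase the conditional mean of $U$.

If $\ell_i^0<\eta^2$, the new point is thinned first, and we treat its arrival and this thinning as one step. By (8), that step adds at most $2(\ell_i^0)^\eta(a_id_i^2)^{1-\eta}$ to $U$ in conditional mean. If $\ell_i^0\ge\eta^2$, the arrival adds $(a_id_i^2)^{1-\eta}$, and in this case $(\ell_i^0)^\eta\ge\eta^{2\eta}\ge1/3$. By the inequalities of Hölder and Jensen, the expected total of these contributions is at most

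$$
3\,\mathbb E\sum_{i\le T}(\ell_i^0)^\eta(ad_i^2)^{1-\eta}\le3(\mathbb EG_T)^\eta(a\tau_m)^{1-\eta}.
$$

Now (5) and (7) give (6). ∎

### 4.1 A priori bounds

With a constant arrival weight, Lemmas 1–3 immediately give the following.

**Theorem 1.** *Run Algorithm 1 with $a_n=a$ on any $N$ inputs, and fix $m$ and $\delta$ with $4\gamma(a)\le a\delta\sigma^2$. With probability at least $1-2\delta$, the bound (6) holds with $T=N$, and for all $n\le N$,*

$$
\mathbb E_y\,\mathrm{KL}(Q_n\|P_n)\le\frac{24\gamma(a)}{a\delta\sigma^2},
\qquad
\mathrm{KL}(Q_n\|P_n)\le\frac{8\gamma(a)}{a\delta\sigma^2}\Big(1+\frac{\|y\|^2}{\sigma^2}\Big)\ \text{ for every }y.
$$

Choosing $a$ well requires some knowledge of the stream. The main theorem removes this requirement.

**Theorem 2.** *Fix $\varepsilon,\delta,\eta\in(0,1)$ and run Algorithm 1 with*

$$
a_n=\frac{24}{\varepsilon\delta\sigma^2}\,(G_{n-1}+4)\log^2(G_{n-1}+4).\tag{9}
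$$

*For every bounded kernel and every infinite sequence of inputs:*

*(a) With probability at least $1-\delta$, for all $n\ge1$ simultaneously, $t_n\le\varepsilon\sigma^2/6$ and $\mathbb E_y\,\mathrm{KL}(Q_n\|P_n)\le\varepsilon$.*

*(b) For each $N$, with probability at least $1-\delta$,*

$$
\max_{n\le N}M_n\le\eta^{-3}M_N^*(\varepsilon'),\qquad
\varepsilon'=c_\eta\,\varepsilon\Big(\frac\delta L\Big)^{3/(1-\eta)},\qquad
L=\log\frac{eN(1+v/\sigma^2)}{\varepsilon\delta}.
$$

*The constant $c_\eta>0$ depends only on $\eta$.*

Taking $\eta=(1+\zeta)^{-1/3}$ gives the statement in the introduction.

*Proof.* Put $b=\varepsilon\delta\sigma^2/24$. The increments of $G_n$ are at most one, so on every run

$$
\sum_n\frac{\ell_n^0}{a_n}\le b\int_0^\infty\frac{dx}{(x+3)\log^2(x+3)}\le b.
$$

Lemma 2 with $x=4b/\delta$, followed by Lemma 1, proves (a).

For (b), let $m=M_N^*(\varepsilon')$, so that $1\le m\le N$ and $\tau_m\le2\sigma^2\varepsilon'$. Set

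$$
\Gamma=C_0mL/\delta,\qquad a=b^{-1}(\Gamma+4)\log^2(\Gamma+4).
$$

Both $\log(\Gamma+4)$ and $\log(1+aNv)$ are at most an absolute constant times $L+\log C_0$. We can therefore fix an absolute constant $C_0\ge1$ for which $1+\log(1+aNv)\le C_0L/2$.

For another absolute constant $C_1$, we then have $a\le C_1mL^3/(\varepsilon\delta^2\sigma^2)$. Hence

$$
a\tau_m\le2C_1c_\eta\,m\,\delta\,(\delta/L)^{3\eta/(1-\eta)}.\tag{10}
$$

For small $c_\eta$ this is at most $m$, and (1) gives $\gamma(a)\le C_0mL/2=\delta\Gamma/2$.

Let $T$ be the first round with $G_T>\Gamma$, or $N$ if that is earlier. Then $a_i\le a$ for $i\le T$. By Lemma 3 and Markov's inequality, $G_T\le\Gamma$, and therefore $T=N$, with probability at least $1-\delta/2$.

Apply (6) with $\delta/2$ in place of $\delta$. By (10), for an absolute constant $C_2$,

$$
\frac6\delta\,\gamma(a)^\eta(a\tau_m)^{1-\eta}\le C_2c_\eta^{1-\eta}\,m\,(\delta/L)^{2\eta}\le(\eta^{-1}-1)m,
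$$

where the last step holds for small enough $c_\eta$. This proves (b). ∎

### 4.2 Lower bounds

Two features of Theorem 2 cannot be removed. Both propositions take $\sigma^2=1$ and concern rules, possibly randomized, that choose inducing variables without looking at the outputs and apply the update (3). The proofs are in Appendix B.

**Proposition 1** (the tolerance must shrink). *Let $C\ge1$, $0<\varepsilon'\le1$, $T\in\mathbb N$ and $q=\lceil4C\rceil$. There are a kernel with $v=1$ and a stream of length $N\le2q^T$ with the following property. Suppose a rule, which may use interdomain features, satisfies $\Pr(M_n\le CM_n^*(\varepsilon'))\ge3/4$ for each $n\le N$. Then with probability at least $1/2$,*

$$
\mathbb E_y\,\mathrm{KL}(Q_N\|P_N)\ge T\varepsilon'/8.
$$

A constant-factor guarantee at tolerance $\varepsilon$ therefore requires $\varepsilon'=O(\varepsilon/\log N)$.

**Proposition 2** (points must be deleted). *Let $0<\varepsilon'\le\varepsilon\le1$, $m,T\in\mathbb N$ and $q=\lceil9T\varepsilon/\varepsilon'\rceil$. There are a kernel with $v=2$ and a stream of length $N\le2mq^T$ for which $M_n^*(\varepsilon')\le m$ for all $n\le N$, and the following holds. Any sequence with $Z_{n-1}\subseteq Z_n\subseteq Z_{n-1}\cup\{x_n\}$ and $\max_{n\le N}\mathbb E_y\,\mathrm{KL}(Q_n\|P_n)\le\varepsilon$ has $M_N\ge mT/2$.*

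When $\varepsilon/\varepsilon'$ is polylogarithmic in $N$, never deleting thus costs a factor of order $\log(N/m)/\log\log N$.

## 5 Consequences of Theorem 1 and Theorem 2

### 5.1 Squared exponential and Matérn kernels

Suppose $N$ inputs are drawn i.i.d. and then presented in any order that depends only on the inputs. For example, they may be sorted. The quantities $\tau_m$ and $\gamma(a)$ do not depend on the order. Let $\lambda_j$ be the eigenvalues of the covariance operator associated with the kernel and the input distribution. Averaging over the inputs,

$$
\mathbb E\tau_m\le N\sum_{j>m}\lambda_j,\qquad \mathbb E\gamma(a)\le\sum_j\log(1+aN\lambda_j).
$$

The first bound follows by projecting on the leading eigenfunctions, and the second from concavity of $\log\det$.

**Corollary 1.** *Fix $\varepsilon,\delta\in(0,1)$. In each case below, with probability at least $1-\delta$, Algorithm 1 achieves $\mathbb E_y\,\mathrm{KL}(Q_n\|P_n)\le\varepsilon$ for all $n\le N$ with the stated number of inducing points.*

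*(a) For the squared exponential (SE) kernel and Gaussian inputs in $\mathbb R^D$, weights of the form (9) give $\max_nM_n=O(\log^DN)$.*

*(b) If $\lambda_j=O(j^{-1-2\nu/D})$, as for the Matérn-$\nu$ kernel with uniform inputs on a cube, a constant weight depending on $N$ gives $\max_nM_n=O(N^{D/(2\nu)})$.*

*Proof.* In case (a), $\sum_{j>m}\lambda_j\le Ce^{-cm^{1/D}}$ [Burt et al., 2019, Appendix E]. Markov's inequality and (2) give $M_N^*(\varepsilon')=O(\log^DN)$. Apply Theorem 2 with $\delta/3$.

In case (b), take $a=M^{1+2\nu/D}/N$, so that $\mathbb E\gamma(a)=O(M)$. Let $m$ be the number of eigenvalues of $K_{\rm ff}$ above $1/a$. Then $m+a\tau_m\le\gamma(a)/\log2$. Markov's inequality and Theorem 1 give $O(M)$ inducing points and expected divergence $O(NM^{-2\nu/D})$. Choose $M$ to be a large multiple of $N^{D/(2\nu)}$. ∎

The rate in (a) is optimal even for batch inference [Burt et al., 2020]. The rate in (b) is the one that Burt et al. [2019] obtained in one dimension for eigenfunction features. Here it is attained by inducing points, in one pass and with no logarithmic factor.

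### 5.2 Computational complexity

Let $M=\max_nM_n$. An arrival needs at most $M+1$ kernel evaluations. The stored matrix and vector are extended to $x_n$ by kernel interpolation. Deleting a point removes its entries from them.

All required inverses and pseudoinverses can be maintained by low-rank updates, at cost $O(M^2)$ per step. The expected number of thinning steps is at most $N/(1-\eta)$. For fixed $\eta$, selection and inference together therefore take $O(N)$ expected steps of cost $O(M^2)$, and store $O(M)$ inputs and $O(M^2)$ numbers. In Corollary 1(a) this is $O(N\log^{2D}N)$ time and $O(\log^{2D}N)$ memory.

### 5.3 Changing hyperparameters after the data are gone

Write $\psi_{i,n}=\sum_zc_{iz}\phi_z$, where $c_i=K_{\rm uu}^{+}\psi_{i,n}(Z_n)$. The stored summary determines $\sum_ic_ic_i^\top$ and $\sum_iy_ic_i$. We can therefore form (3) for another kernel $k'$ and noise variance, using the vectors $\sum_zc_{iz}k'(z,\cdot)$.

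If $\kappa k-k'$ is positive semidefinite, the new trace error is at most $\kappa t_n$. Lemma 1 then applies whenever $\kappa t_n$ is at most the new noise variance. For SE and Matérn kernels, comparing spectral densities shows that multiplying the lengthscale by $r\ge1$ and the variance by $r'$ allows $\kappa=r'r^D$. One pass at the shortest lengthscale under consideration thus serves a whole compact range of hyperparameters.

## 6 Bounds for classification

Now let the outputs be binary, and put $g_i(u)=-\log p(y_i\mid f(x_i)=u)$. Assume that for both labels this function is $C^3$, with $0<g_i''\le\beta$ and $|g_i'''|\le\beta$. The logistic and probit likelihoods qualify.

There is now a second source of error. Each likelihood is replaced by a Gaussian factor using the current approximation, and the replacement can never be revised. Errors in the approximation feed back into all later factors.

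Choose $B$ so that the prior probability of $\sup_i|f(x_i)|>B$ is at most $\delta/4$. The first $n_0$ observations form an initial batch. Define expansion points $\mu_i$ as follows, clipping each to $[-B-\sqrt v,\,B+\sqrt v]$:

- for $i\le n_0$, take the posterior mean of $f(x_i)$ given the initial batch;
- for $i>n_0$, take the mean of $f(x_i)$ under $Q_{i-1}$.

Let $\hat g_i$ be the second-order Taylor polynomial of $g_i$ at $\mu_i$. Applying the streaming update to these Gaussian factors gives

$$
Q_n(df)\propto\exp\Big(-\sum_{i\le n}\hat g_i(\langle\psi_{i,n},f\rangle)\Big)Q_0(df).
$$

After the initial batch, the cost is of the same order as in regression.

The bound involves the posterior variances of regression with unit noise, which depend only on the inputs. With $n(i)=\max(n_0,i-1)$, let

$$
s_i=\Big\langle\phi_i,\Big(I+\sum_{j\le n(i)}\phi_j\phi_j^\top\Big)^{-1}\phi_i\Big\rangle,\qquad S=\sum_{i=1}^\infty s_i^2.
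$$

**Theorem 3.** *There is a constant $C$, depending only on $\delta$, $B$, $v$ and the likelihood, with the following property. Fix inducing sets with $\sup_nt_n\le t\le1$, and suppose $S\le1/C$. If the outputs are drawn from the model, then for each $n\ge n_0$, with probability at least $1-\delta$,*

$$
\mathrm{KL}(P_n\|Q_n)\le C(S+t).
$$

The proof is in Appendix C. The arguments of the divergence are in the opposite order to those in Theorem 2. Either order controls the total variation distance. Since Algorithm 1 ignores the outputs, Theorem 2 with $\sigma^2=1$ supplies suitable inducing sets.

**Corollary 2.** *Take the SE kernel, or the Matérn-$\nu$ kernel with $\nu>D/2$, on $[0,1]^D$. Fix $\varepsilon,\delta\in(0,1)$. Let the initial batch be a sufficiently fine regular grid, followed by any infinite sequence of inputs in the cube. The size of the grid does not depend on that sequence. With suitable weights of the form (9), for each $n\ge n_0$, with probability at least $1-\delta$,*

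$$
\mathrm{KL}(P_n\|Q_n)\le\varepsilon,\qquad
M_n=\begin{cases}O(\log^Dn)&\text{SE},\\ O(n^{D/(2\nu)}\operatorname{polylog}n)&\text{Matérn}.\end{cases}
$$

The proof is in Appendix D.

## 7 Related work

The closest results are the batch bounds of Burt et al. [2019, 2020], from which we take the error criterion and the benchmark (2). In the batch setting, Guruswami & Sinop [2012] showed that $(1+\zeta)m$ columns can achieve trace error $O_\zeta(\tau_m)$.

Streaming sparse GPs go back to Csató & Opper [2002], and the update (3) is that of Bui et al. [2017]. Koppel et al. [2021] and Pescador-Barrios et al. [2025] adapt the model size by controlling the error of individual updates. Ohn [2026] gives predictive guarantees for online sparse variational regression with a Sobolev regression function. Our results concern the divergence to the full posterior, for arbitrary kernels and input sequences.

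Online sampling by leverage scores or residuals [Cohen et al., 2016; Bhaskara et al., 2019; Braverman et al., 2020] selects points irrevocably, at the price of additional logarithmic factors in their number. Bounding total leverage by a log-determinant is standard in that literature, as are geometrically growing examples like the one in Proposition 2. Calandriello et al. [2017] allow deletions and maintain a dictionary within a logarithmic factor of the effective dimension. Their guarantee concerns projecting the original data on that dictionary, rather than the repeated projections in (3). Frequent Directions [Ghashami et al., 2016] avoids logarithmic factors but stores explicit feature vectors.

Random deletions that preserve an inverse matrix in expectation appear in reverse iterative volume sampling [Dereziński & Warmuth, 2018] and in the graph reduction method of Bravo-Hermsdorff & Gunderson [2019]. Our thinning step is a regularized version of the latter's choice between deleting and reweighting an edge. The new ingredients are the shadow argument of Lemma 2 and the fractional-moment bound in Lemma 3.

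Sequential Gaussian approximation of logistic likelihoods is classical [Spiegelhalter & Lauritzen, 1990]. Lee et al. [2025] prove an online Bernstein–von Mises theorem for parametric models with sufficiently large minibatches. Bounding posterior error through the gradient of a log-density ratio, as we do in Appendix C, was applied to GPs by Huggins et al. [2019].

## 8 Conclusion

Discarding the data costs little in sparse variational GP regression. With suitable random deletions, the standard streaming update remains accurate indefinitely, using nearly the number of inducing variables that the best batch method needs at a polylogarithmically smaller tolerance. For sufficiently smooth kernels, streaming classification also remains accurate after an initial batch of fixed size.

The powers of the logarithm in Theorem 2 and Proposition 1 do not match. Our bounds assume exact arithmetic, and they do not cover inducing points moved by maximizing the streaming evidence lower bound. Whether that common practice suffers from the drift described in Section 3.1 remains open.

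## A Proof of Lemma 1

By rescaling, take $\sigma=1$. Let $X$ and $\hat X$ have columns $\phi_i$ and $\psi_{i,n}$, and put $E=X-\hat X$, so that $\|E\|_F^2=t_n\le1$. Write $\|u\|_A^2=\langle u,Au\rangle$.

The distributions $P_n$ and $Q_n$ have precisions $\Lambda=I+XX^\top$ and $\hat\Lambda=I+\hat X\hat X^\top$. Their means are $\bar f=\Lambda^{-1}Xy$ and $\hat f=\hat\Lambda^{-1}\hat Xy$. The triangle inequality gives $\|u\|_\Lambda\le\|u\|_{\hat\Lambda}+\|E^\top u\|$, so

$$
\Lambda\preceq4\hat\Lambda.\tag{11}
$$

If $\xi_j$ are the eigenvalues of $\hat\Lambda^{-1}\Lambda$, then

$$
2\,\mathrm{KL}(Q_n\|P_n)=\sum_j(\xi_j-1-\log\xi_j)+\|\bar f-\hat f\|_\Lambda^2.
$$

Since $-\log\xi\le1/\xi-1$, the sum is at most

$$
\sum_j(\xi_j-2+\xi_j^{-1})=\|\hat\Lambda^{-1/2}(\Lambda-\hat\Lambda)\Lambda^{-1/2}\|_F^2\le4t_n.
$$

The last step uses $\Lambda-\hat\Lambda=EX^\top+\hat XE^\top$, and that $X^\top\Lambda^{-1/2}$ and $\hat\Lambda^{-1/2}\hat X$ are contractions.

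From $\bar f=X(y-X^\top\bar f)$ we obtain

$$
\hat\Lambda(\bar f-\hat f)=E(y-X^\top\bar f)-\hat XE^\top\bar f.
$$

The block operator $\hat\Lambda^{-1/2}[\,I\ \ \hat X\,]$ has norm one. Therefore

$$
\|\bar f-\hat f\|_{\hat\Lambda}^2\le\|E(y-X^\top\bar f)\|^2+\|E^\top\bar f\|^2.\tag{12}
$$

The vector $\bar f$ minimizes $\|y-X^\top u\|^2+\|u\|^2$, whose value at $u=0$ is $\|y\|^2$. So (12) is at most $t_n\|y\|^2$.

Under the model, $\bar f$ and $y-X^\top\bar f$ are the conditional means of $f$ and of the noise given $y$. Both are centered with covariance at most $I$, so (12) has expectation at most $2t_n$. Combining these bounds with (11) proves both claims. ∎

## B Proofs of the lower bounds

### B.1 Proposition 1

Use mutually orthogonal features in $T$ consecutive blocks. Block $j$ has $q^j$ inputs, each with $\|\phi_i\|^2=\varepsilon'q^{-j}$, and ends at time $n_j$. At that time a batch method can use all inputs from earlier blocks, which gives $t=\varepsilon'$. By (2), $M_{n_j}^*(\varepsilon')\le2q^{j-1}$.

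Call block $j$ *compressed* if $M_{n_j}\le q^j/2$. Each block is compressed with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least $T/2$ blocks are compressed.

The outputs are independent and centered, with variances $1+\|\phi_i\|^2$. In the notation of Appendix A at time $N$,

$$
2\,\mathbb E_y\,\mathrm{KL}(Q_N\|P_N)\ge\mathbb E_y\|\bar f-\hat f\|_\Lambda^2=\sum_i\|\phi_i-\chi_i\|^2,
$$

where $\chi_i=(1+\|\phi_i\|^2)^{1/2}\Lambda^{1/2}\hat\Lambda^{-1}\psi_{i,N}$.

Within block $j$, the $\chi_i$ are images of vectors in the range of $\Pi_{n_j}$ under a single linear map. They span at most $M_{n_j}$ dimensions. The $\phi_i$ in the block are orthogonal and of equal length, so a compressed block contributes at least $\varepsilon'/2$ to the sum. The claim follows. ∎

### B.2 Proposition 2

Take orthonormal vectors $e_{c,j}$ for $1\le c\le m$ and $0\le j\le T$. Use the linear kernel on the ball of radius $\sqrt2$, and put $\vartheta^2=\varepsilon'/(mT)$. For $j=1,\dots,T$, block $j$ contains $q^j$ copies of each of the $m$ vectors

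$$
u_{c,j}=e_{c,0}+\vartheta q^{-j/2}e_{c,j}.
$$

Projecting on the span of the $e_{c,0}$ gives $t\le\varepsilon'$ at all times, so $M_n^*(\varepsilon')\le m$.

Suppose $u_{c,j}$ is not an inducing point at the end of block $j$. Its squared distance from the span of the inducing points is then at least

$$
\min_{w}\Big\{\Big(1-\sum_{l=1}^{j-1}w_l\Big)^2+\vartheta^2\sum_{l=1}^{j-1}w_l^2q^{-l}\Big\}
=\Big(1+\vartheta^{-2}\sum_{l=1}^{j-1}q^l\Big)^{-1}\ge\frac{\vartheta^2}{2q^{j-1}}.
$$

If this happens for at least $m/2$ values of $c$, the batch trace error of the current inducing set is at least $mq\vartheta^2/4>2\varepsilon$. The streaming approximation is no better than the batch optimum with the same inducing points, so (2) contradicts the assumed accuracy. Each block therefore contributes at least $m/2$ inducing points, and none is ever deleted. ∎

## C Proof of Theorem 3

We use three standard results.

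- **Logarithmic Sobolev inequality** [Gross, 1975]. If $Q$ is Gaussian with precision $A$, then $\mathrm{KL}(P\|Q)\le\frac12\mathbb E_P\|\nabla\log(dP/dQ)\|_{A^{-1}}^2$.
- **Variance inequality** [Brascamp & Lieb, 1976]. If a density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq A\succ0$, then its covariance is at most $A^{-1}$.
- **Log-concave marginals** [Lovász & Vempala, 2007, Section 5]. Marginals of log-concave distributions are log-concave. A univariate log-concave distribution with standard deviation $\varsigma$ has density at most $1/\varsigma$, and fourth central moment at most an absolute constant times $\varsigma^4$.

Write $f_i=f(x_i)$, and let $\mathbb E_n$ denote expectation given $y_1,\dots,y_n$. Let $\alpha\in(0,1]$ be a lower bound for $g_i''$ on the clipping interval, for both labels. Then $w_i=g_i''(\mu_i)$ lies in $[\alpha,\beta]$. With $\hat X$ as in Appendix A, the precision of $Q_n$ satisfies

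$$
A_n=I+\sum_{i\le n}w_i\psi_{i,n}\psi_{i,n}^\top\succeq\alpha(I+\hat X\hat X^\top).
$$

The constant $C$ may change from line to line.

**Step 1: the error at a fixed time.** Put $e_i=\phi_i-\psi_{i,n}$ and $r_i=\hat g_i'(f_i)-g_i'(f_i)$. Taylor's theorem gives $|r_i|\le\beta(f_i-\mu_i)^2/2$. Direct differentiation gives

$$
\nabla\log\frac{dP_n}{dQ_n}=\sum_{i\le n}(r_i-w_i\langle e_i,f\rangle)\psi_{i,n}-\sum_{i\le n}g_i'(f_i)e_i.
$$

Define

$$
\mathcal I_n=\mathbb E_n\Big\|\nabla\log\frac{dP_n}{dQ_n}\Big\|_{A_n^{-1}}^2,\qquad
R_n=\mathbb E_n\sum_{i\le n}(f_i-\mu_i)^4,
$$

$$
\Delta_n=\sum_{i\le n}\langle e_i,f\rangle^2+\Big\|\sum_{i\le n}g_i'(f_i)e_i\Big\|^2.
$$

The logarithmic Sobolev inequality and the block operator bound used for (12) give

$$
2\,\mathrm{KL}(P_n\|Q_n)\le\mathcal I_n\le C(R_n+\mathbb E_n\Delta_n).\tag{13}
$$

The $e_i$ are deterministic. Given $f$, the scores $g_i'(f_i)$ are independent, centered and bounded by $C(1+|f_i|)$. Expanding the fourth power therefore shows that

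$$
\mathbb E\Big[\Big\|\sum_ig_i'(f_i)e_i\Big\|^4\,\Big|\,f\Big]\le C\Big(\sum_i(1+|f_i|)^2\|e_i\|^2\Big)^2.
$$

Minkowski's inequality and Gaussian moments now give

$$
\mathbb E\Delta_n^2\le Ct^2.\tag{14}
$$

Let $\bar f_n$ and $\hat f_n$ be the means of $P_n$ and $Q_n$. The gradient of the Lebesgue log-density of $P_n$ has mean zero under $P_n$. Hence $\mathbb E_n\nabla\log(dP_n/dQ_n)=A_n(\bar f_n-\hat f_n)$, and Jensen's inequality gives $\|\bar f_n-\hat f_n\|_{A_n}^2\le\mathcal I_n$. By Cauchy–Schwarz and (11), for $n\ge n_0$,

$$
\langle\phi_{n+1},\bar f_n-\hat f_n\rangle^2\le4\alpha^{-1}s_{n+1}\mathcal I_n.\tag{15}
$$

**Step 2: the error in a new factor.** Let $\mathcal B=\{\sup_j|f_j|\le B\}$. Fix $i$, put $n=n(i)$, and suppose $P_n(\mathcal B)\ge1/2$.

On the convex set $\{|f_j|\le B\text{ for }j\le n\}$, the negative log-posterior has Hessian at least $\alpha(I+\sum_{j\le n}\phi_j\phi_j^\top)$. Conditionally on this set, $f_i$ has variance at most $s_i/\alpha$. By Chebyshev's inequality, $f_i$ lies in some interval of length $4\sqrt{s_i/\alpha}$ with $P_n$-probability at least $3/8$. The density bound for log-concave marginals then gives $\operatorname{Var}_{P_n}(f_i)\le Cs_i$.

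This variance is also at most $v$, and the median of $f_i$ lies in $[-B,B]$. A mean is within one standard deviation of the median, so $|\mathbb E_nf_i|\le B+\sqrt v$. Clipping therefore cannot increase the distance of an expansion point from $\mathbb E_nf_i$. The fourth-moment bound and (15) yield

$$
\mathbb E_{n(i)}(f_i-\mu_i)^4\le
\begin{cases}Cs_i^2,&i\le n_0,\\ Cs_i^2(1+\mathcal I_{i-1}^2),&i>n_0.\end{cases}\tag{16}
$$

**Step 3: controlling the feedback.** Let $T$ be the first $n\ge n_0$ for which $P_n(\mathcal B)<1/2$ or $R_n>1$. The tower property gives

$$
\mathbb E_nR_{n+1}=R_n+\mathbb E_n(f_{n+1}-\mu_{n+1})^4.
$$

By (13) and (14), $\mathbb E[\mathbf 1_{n<T}\,\mathcal I_n^2]\le C$. Summing (16), we obtain for every $n\ge n_0$

$$
\mathbb E\big[\mathbf 1\{P_{n_0}(\mathcal B)\ge1/2\}\,R_{\min(n,T)}\big]\le CS.\tag{17}
$$

The process $P_n(\mathcal B^c)$ is a nonnegative martingale with mean at most $\delta/4$. Except with probability $\delta/2$, it never exceeds $1/2$. Outside a further event of probability $\delta/4$, (17) gives $R_{\min(n,T)}\le4CS/\delta$.

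If $S$ is small enough, this bound is at most one. Neither stopping condition can then have occurred by time $n$, so $R_n\le4CS/\delta$. Finally, (14) gives $\mathbb E_n\Delta_n\le4Ct/\delta$ except with probability $\delta/4$. Substituting in (13) completes the proof. ∎

## D Proof of Corollary 2

Both priors have continuous sample paths, so $B$ can be chosen independently of the inputs.

The Matérn RKHS on the cube is the Sobolev space of order $\nu+D/2$. The SE RKHS embeds continuously in this space for every $\nu$. In both cases the sampling inequality of Wendland & Rieger [2005] applies: if a finite set $Z$ has sufficiently small fill distance $\rho$, then every $u$ in the RKHS satisfies

$$
\sup_x|u(x)|\le C\Big(\rho^\nu\|u\|+\max_{z\in Z}|u(z)|\Big).\tag{18}
$$

Applying (18) to functions that vanish on a grid shows that, for any $j$ inputs in the cube,

$$
\tau_m\le Cjm^{-2\nu/D}.\tag{19}
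$$

For the SE kernel, truncating the Taylor series of the kernel gives the stronger bound $\tau_m\le Cje^{-cm^{1/D}}$. The bounds on $M_n$ follow from (2) and Theorem 2. It remains to show that $S\to0$ as $n_0\to\infty$, uniformly over the later inputs.

After the initial batch, the unit-noise posterior variance at $x$ equals

$$
\sup\Big\{u(x)^2:\ \|u\|^2+\sum_{i\le n_0}u(x_i)^2\le1\Big\}.
$$

Partition the cube into cells with side comparable to $\rho=n_0^{-1/(2\nu+D)}$. Each contains at least $cn_0\rho^D=c\rho^{-2\nu}$ grid points. For any admissible $u$, one of these points satisfies $|u(x_i)|\le C\rho^\nu$. By (18), for every $i$,

$$
s_i\le Cn_0^{-p},\qquad p=\frac{2\nu}{2\nu+D}>\frac12.
$$

Next take any $j$ indices after the initial batch, and let $K$ be their kernel matrix. Conditioning on fewer observations increases variances. The chain rule for determinants therefore shows that the sum of $\log(1+s_i)$ over these indices is at most $\log\det(I+K)$. By (1) and (19) with $m=\lceil j^{1-p}\rceil$, this is at most $Cj^{1-p}\log(j+1)$.

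Since $s_i\le v$, the $j$th largest of the $s_i$ with $i>n_0$ is at most $Cj^{-p}\log(j+1)$. Hence

$$
S\le Cn_0^{1-2p}+C\sum_{j\ge1}\min\{n_0^{-2p},\,j^{-2p}\log^2(j+1)\}.
$$

This tends to zero by dominated convergence. Choose $n_0$ large and the tolerance in (9) small, and apply Theorems 2 and 3 with $\delta/3$. ∎
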